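# The Optimal Boundary FDR for Retaining Support-Line Discoveries with Density-Compound p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

The support-line (SL) procedure at level $\alpha$ controls the boundary false discovery rate (bFDR) for independent p-values with uniform nulls. For independent density-compound p-values, Zhu, Barber and Ignatiadis (2026) bound its bFDR by $\alpha/(1-\gamma)$, where $\gamma$ bounds the null probabilities of $[0,\alpha]$. They also show that its bFDR can approach one when $\gamma$ is unrestricted. We determine how much inflation is forced on a procedure that must keep every SL discovery. For $\alpha\le1/4$ and $\alpha\le\gamma\le1$, the best bFDR guarantee that holds for all numbers of hypotheses exceeds $\alpha$ by order $\alpha\sqrt{\alpha\gamma}$. In particular, with no restriction on $\gamma$, the optimal guarantee is $\alpha+\Theta(\alpha^{3/2})$. The upper bound comes from a randomized extension of the SL rejection set. The lower bound applies to every procedure that makes a discovery whenever SL does. The order is sharp, but the constants are not.

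## 1 Introduction

Consider p-values $P_1,\dots,P_m$ with true null indices $\mathcal N_0$. Pooling and weighting often produce null p-values that are valid only on average. Zhu, Barber and Ignatiadis (2026), henceforth ZBI, introduced a density version of this property.

**Definition 1.1 (Density-compound p-values).** The p-values are density-compound over an interval $I\subseteq[0,1]$ if each null $P_i$ has a density $f_0^{(i)}$ on $I$, and $\sum_{i\in\mathcal N_0}f_0^{(i)}\le m$ almost everywhere on $I$. By default, $I=[0,1]$.

**Boundary FDR and the SL procedure.** Suppose a procedure rejects the $R$ smallest p-values. Its bFDR is the probability that $R\ge1$ and the hypothesis of rank $R$ is null (Xiang, Soloff and Fithian, 2026). With $P_{(0)}=0$, the SL procedure of Soloff, Xiang and Fithian (2024) takes

$$R_\alpha=\max\Big\{\operatorname*{arg\,max}_{0\le k\le m}\big(\alpha k/m-P_{(k)}\big)\Big\}.$$

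Under independence and uniform nulls, its bFDR is $\alpha|\mathcal N_0|/m$.

**Inflation under compound validity.** For independent density-compound p-values with $\mathbb P(P_i\le\alpha)\le\gamma$ for all $i\in\mathcal N_0$, ZBI (Theorem 3.4) prove

$$\mathrm{bFDR}(\mathrm{SL})\le\frac{\alpha}{1-\gamma}.\tag{1}$$

Their Proposition 3.3 shows that, for $\gamma=1$ and integer $1/\alpha$, the bFDR of SL can tend to one as $m\to\infty$. They contrast this with the Benjamini–Hochberg procedure, whose FDR is at most $1.93\alpha$ for all independent compound p-values (Barber and Samworth, 2026).

This failure does not show that the SL discoveries must be given up. The bFDR is not monotone in the rejection set, so a larger set can have a more reliable boundary. For procedures that keep the SL discoveries, the results of ZBI leave a wide gap when $\gamma=1$. Their global-null example (Remark 3.7) forces a bFDR of at least $\alpha+\alpha^2/4$, and they give no upper bound below one that is uniform in $m$.

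**Related work.** Mostow, Ignatiadis and Xiang (2026) enlarge the SL rejection set while keeping bFDR control for independent uniform nulls. Gao, Roquain and Xiang (2026) correct SL for conformal p-values, and Soloff (2026) gives a randomized version for knockoffs. Li, Zhen and Deng (2026) find the exact worst-case bFDR of SL itself for superuniform, positively dependent nulls. These papers do not optimize over procedures under density-compound validity.

Our upper bound builds on Lemma 2 of Soloff et al. (2024) and on the leave-one-out comparison of ZBI. Its window selection step adapts the exponential mechanism of McSherry and Talwar (2007), and uses stability in the spirit of Dwork et al. (2015).

Our aim is to close the gap above, for $\gamma=1$ and for smaller $\gamma$. Section 2 states the optimal order (Theorems 2.2 and 2.3). Section 3 gives the lower bound (Theorem 3.2), and Section 4 constructs a procedure that matches it (Theorem 4.1). Proofs are in Appendix A.

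## 2 The Cost of Retaining the SL Discoveries

A *procedure* is a rule for choosing $R$. It may be randomized, and it may depend on $m$, $\alpha$, $\gamma$ and the labels of the hypotheses. It *retains SL* if $R\ge R_\alpha$ always.

**Definition 2.1 (Optimal guarantee).** Let $\mathcal P_m(\alpha,\gamma)$ be the class of problems with $m$ independent density-compound p-values such that $\mathbb P(P_i\le\alpha)\le\gamma$ for all $i\in\mathcal N_0$. Set

$$\mathcal V(\alpha,\gamma)=\sup_{m\ge1}\ \inf_{R\text{ retains SL}}\ \sup_{\mathcal P_m(\alpha,\gamma)}\mathrm{bFDR}(R).$$

Uniform nulls have $\gamma=\alpha$, and $\gamma=1$ imposes no restriction. Our main result covers the whole range between them.

**Theorem 2.2 (Optimal order of inflation).** *There are absolute constants $0<c<C<\infty$ such that, for all $0<\alpha\le1/4$ and $\alpha\le\gamma\le1$,*

$$c\,\alpha\sqrt{\alpha\gamma}\ \le\ \mathcal V(\alpha,\gamma)-\alpha\ \le\ C\,\alpha\sqrt{\alpha\gamma}.$$

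For $\gamma=1$ we have explicit constants.

**Theorem 2.3 (Unrestricted null distributions).**

$$\frac1{2\sqrt e}\le\liminf_{\alpha\to0}\frac{\mathcal V(\alpha,1)-\alpha}{\alpha^{3/2}}\le\limsup_{\alpha\to0}\frac{\mathcal V(\alpha,1)-\alpha}{\alpha^{3/2}}\le18.$$

**Remark 2.4 (Comparison with ZBI).** The relative inflation in (1) is $\gamma/(1-\gamma)$, while the optimum has order $\sqrt{\alpha\gamma}$. As $\alpha\to0$ with $\gamma\ge\alpha$, the bound (1) therefore has the best possible order exactly when $\gamma=O(\alpha)$. The singularity at $\gamma=1$ disappears, and the SL discoveries can be kept with a universal constant-factor guarantee. The factor even tends to one as $\alpha\to0$.

**Remark 2.5 (Nominal control).** By Theorem 2.2, no procedure that retains SL at level $\alpha\le 1/4$ has bFDR at most $\alpha$ for all $m$. Conversely, fix a small target $q$ and take $\gamma=1$. The SL levels whose discoveries can be retained with bFDR at most $q$ have supremum $q-\Theta(q^{3/2})$.

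## 3 Lower Bounds for All Procedures

We hide each null among identically distributed non-nulls, so that no rule can find a safe boundary. Throughout, write $S_i=mP_i/\alpha$.

Fix $\ell\in[1,\gamma/\alpha]$. Take integers $N\ge2$, $J\ge\ell$ and $m>N(J+1)$, with $\beta:=N\alpha<1$. Draw independent p-values in three groups, with the following sub-probability densities for $S_i$ on $[0,m]$.

1. For $N$ indices, the density is $\alpha$ on $[0,\ell]$.
2. For $JN$ indices, it is $\alpha/J$ on $(\ell,\ell+J]$.
3. For all other indices, it is $\alpha/(m-\ell-J)$ on $(\ell+J,m]$.

The remaining mass of each $P_i$ is uniform on $(\alpha,1]$. The nulls are one member of group 1, $J$ members of group 2, and all of group 3.

**Proposition 3.1 (Reduction to a crossing probability).** *Every such choice of nulls gives a problem in $\mathcal P_m(\alpha,\gamma)$. If a procedure has $R\ge1$ whenever $R_\alpha\ge1$, then $\mathrm{bFDR}(R)\ge\mathbb P(R_\alpha\ge1)/N$ for at least one choice.*

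If all points formed a Poisson process of rate $\beta$, then $\mathbb P(R_\alpha\ge1)$ would equal $\beta$, and this bound would be $\alpha$. The count in group 1 is binomial rather than Poisson, and this raises the crossing probability.

**Theorem 3.2 (bFDR lower bound).** *Let $0<\alpha\le1/4$ and $\alpha\le\gamma\le1$. Consider any procedure with $R\ge1$ whenever $R_\alpha\ge1$.*

*(i) For $m\ge m_*(\alpha,\gamma)$, its worst-case bFDR over $\mathcal P_m(\alpha,\gamma)$ is at least $\alpha+c\,\alpha\sqrt{\alpha\gamma}$, where $c>0$ is an absolute constant.*

*(ii) If $\gamma=1$ and $\beta=N\alpha<1$ for an integer $N\ge2$, its worst-case bFDR is at least*

$$\alpha\big\{1+(1-\beta)\,\beta^{\,1+2(1-\beta)/\alpha}\big\}-o(1)\qquad\text{as }m\to\infty,$$

*where the $o(1)$ term does not depend on the procedure.*

## 4 The Extended SL Procedure

Let $y=\{S_i:P_i\le\alpha\}$, counted with multiplicity, and define the walk

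$$X(t)=\#\{s\in y:s\le t\}-t,\qquad t\ge0.$$

If $R_\alpha\ge1$, the rescaled SL threshold is the last maximizer of $X$. If $R_\alpha=0$, that maximizer is $0$ and is not a point of $y$.

Informally, SL is inflated when its maximum is nearly tied with a later point, because one null lying between the two can decide the winner. We deal with distant ties by choosing a window in a stable way. Within the window, we move some probability to the points just past the maximizer. A null that lands inside a near-tie reverses it and cannot receive that probability. The resulting saving pays for the inflation.

The procedure uses lengths $n_j=4^ja/\alpha$ and rates $\epsilon_j$, for $j=0,\dots,K$, and a weight $\theta$. Write $n=n_K$ and $\epsilon=\epsilon_K$. We use two tunings.

- **(A)** For $\alpha\le1/100$ and any $\gamma$, take $K=0$, $\theta=1$, $a=1/7$ and $\epsilon_0=3\sqrt\alpha$.
- **(B)** For $16\alpha\le\gamma\le1/200$, let $K$ be the largest integer with $2^{-K}\ge100\gamma$. Take $\theta=2^{-K}$, $a=\theta/100$ and $\epsilon_j=n_j^{-1/2}$.

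In both cases $(K+1)\theta\le1$.

### 4.1 Choosing a Window

For $\sigma\ge-n$, let $W_\sigma=[\sigma\vee0,\sigma+n]$, and define

$$d_y(\sigma)=\max_{[0,\infty)}X-\max_{W_\sigma}X,\qquad g_y(\sigma)=\frac1n e^{-\epsilon d_y(\sigma)},\qquad G_y(\sigma)=\int_\sigma^\infty g_y .$$

We keep the rightmost unit of mass of $g_y$:

$$\rho_y(\sigma)=g_y(\sigma)\,\mathbf 1\{G_y(\sigma)<1\}.$$

Lemma A.2 shows that $\rho_y$ is a probability density.

### 4.2 Scores Within a Window

Fix a window $W=[l,r]$. Let $M=\max_WX$, and let $\tau$ be the last maximizer of $X$ in $W$. Define the *depth* $H$ and a function $\varphi$ by

$$H(s)=M-\max_{[s,r]}X,\qquad \varphi(h)=\Big(1-\tfrac56\,2^{-h}\Big)\mathbf 1\{h>0\}.$$

For $t,s\in W$, set

$$\omega_t(s)=\sum_{j=0}^K\frac{\theta}{n_j}\,\mathbf 1\{t<s\le t+n_j\}\,\exp\Big\{-\epsilon_j\Big(X(t)-\max_{[s,\,r\wedge(t+n_j)]}X\Big)\Big\}.\tag{2}$$

The *local scores* are as follows.

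- Each data point $s\in(\tau,r]$ receives $\varphi(H(s))\,\omega_\tau(s)$.
- If $\tau$ is a data point, one hypothesis located there receives $1-\int_W\varphi(H(s))\,\omega_\tau(s)\,ds$.
- All other hypotheses receive zero.

### 4.3 bFDR Guarantee

Let $Q_i$ be the local score of hypothesis $i$ in $W_\sigma$, integrated against $\rho_y(\sigma)\,d\sigma$. The *extended SL procedure* makes no rejections if $R_\alpha=0$. Otherwise it draws an index $I$ with probability proportional to $Q_I$, and rejects all $P_i\le P_I$. It does not use the null distributions. Put

$$\eta=\theta\sum_{j=0}^K(e^{\epsilon_j}-1),\qquad \zeta=\theta\sum_{j=0}^K\frac1{n_j\epsilon_j}.$$

**Theorem 4.1 (bFDR of the extended SL procedure).** *Use tuning (A) or (B). Suppose the p-values are density-compound over $[0,\alpha]$, and each null $P_i$ is independent of $(P_j)_{j\ne i}$. Under (B), suppose also that $\mathbb P(P_i\le\alpha)\le\gamma$ for all $i\in\mathcal N_0$. Then the procedure retains SL and, for every $m$,*

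$$\mathrm{bFDR}\le\alpha\cdot\frac{e^{2\epsilon}\,(1+5\eta/3)}{\big(1-2/(n\epsilon)\big)(1-\zeta)}.\tag{3}$$

*Under (A), the factor multiplying $\alpha$ is at most $1+61\sqrt\alpha$, and it equals $1+18\sqrt\alpha+O(\alpha)$. Under (B), it is at most $1+3000\sqrt{\alpha\gamma}$.*

**Remark 4.2 (The extension stays near the support line).** A point with a positive score in $W_\sigma$ has $X\ge\max_{W_\sigma}X-n$. Local scores sum to at most one, and only windows with $\sigma\le m$ contain data. By (9) below, on $\{R_\alpha\ge1\}$ we therefore have

$$\mathbb P\big(\max X-X(S_I)>n+h\mid P_1,\dots,P_m\big)\le\frac{(1+m/n)\,e^{-\epsilon h}}{(1-2/(n\epsilon))(1-\zeta)}.$$

For fixed $\alpha$ and $\gamma$, the objective $\alpha k/m-P_{(k)}$ at the new boundary is thus within $O_p(\log m/m)$ of its maximum.

## 5 Discussion and Future Work

The inflation that a procedure must accept in order to keep the SL discoveries is of relative order $\sqrt{\alpha\gamma}$. Two limitations of this result suggest further questions.

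**Constants.** Our constants are far from optimal, and the value of $c$ given by the proof of Theorem 3.2(i) is very small. Under tuning (A), the bound (3) is about $1.8\alpha$ at $\alpha=0.001$ and $7.1\alpha$ at $\alpha=0.01$. It does not cover $\alpha=0.05$. We do not know whether the limit in Theorem 2.3 exists.

**Few hypotheses.** The upper bound holds for every $m$, but the lower bound needs $m$ to be large relative to $1/\alpha$. The optimal guarantee for smaller $m$ remains open.

## A Proofs of Technical Results

### A.1 Notation

A *configuration* $x$ is a finite multiset in $[0,\infty)$, with walk $X=X_x$ as in Section 4. We write $x+b$ for $x$ with a point added at $b$. We set $S_i=\infty$ when $P_i>\alpha$, and $x+\infty=x$. Primes denote quantities computed from $x+b$.

Lebesgue measure is written $|\cdot|$, and $\Lambda(h)=\min(h,2-h)_+$. In a window $W=[l,r]$, define

$$T_h=\max\{t\in W:H(t)\le h\},\qquad A=\{T_u:0\le u\le1\}.$$

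Thus $\tau=T_0$. Adding a point outside $W$ changes $X$ on $W$ by a constant. It therefore leaves $H$, $T_h$, $A$ and $\omega$ unchanged.

### A.2 Technical Lemmas

Parts (i) and (iv) of the first lemma restate Lemma 2 of Soloff et al. (2024) in terms of the depth.

**Lemma A.1 (Geometry of the depth).**

*(i) We have $X(T_h)=M-\min\{h,H(r)\}$. The map $u\mapsto T_u$ carries Lebesgue measure on $[0,1\wedge H(r)]$ to Lebesgue measure on $A$.*

*(ii) For bounded Borel $\psi$ with $\psi(0)=0$,*

$$\int_W\psi(H(s))\,ds-\sum_{s\in x\cap W}\psi(H(s))=\int_0^{H(r)}\psi(h)\,dh.$$

*(iii) For $b\in W$,*

$$H'(s)=\begin{cases}\min\{H(s),(H(b)-1)_+\},&s<b,\\ H(s)-\min\{1,H(b)\},&s\ge b.\end{cases}$$

*In particular, $H-H'$ is nondecreasing with values in $[0,1]$.*

*(iv) A point added at $t\in W$ becomes the last maximizer in $W$ if and only if $t\in A$.*

*(v) If $t\in A$, $u=H(t)$ and $b\notin(T_u,T_{u+1}]$, then $t\in A'$.*

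*Proof.* The walk is right-continuous, jumps upward, and otherwise has slope $-1$. Hence $H$ is continuous and piecewise linear with slopes $0$ and $1$, and $H(l)=0$. The maximum of $X$ on $[T_h,r]$ is attained only at $T_h$. This gives (i).

For $0\le h<H(r)$, the set $\{H>h\}$ is $(T_h,r]$. Its length minus its number of points is $X(T_h)-X(r)=H(r)-h$. This proves (ii) for $\psi=\mathbf 1_{(h,\infty)}$, and hence in general.

For (iii), note that $M'=M+(1-H(b))_+$. The maximum of $X'$ on $[s,r]$ is $M-H(s)+1$ if $s\ge b$. If $s<b$, it is $\max\{M-H(s),M-H(b)+1\}$.

Next, $t\in A$ if and only if $H(t)\le1$ and $H>H(t)$ on $(t,r]$. Equivalently, $X(t)+1\ge M$ and $X<X(t)$ on $(t,r]$, which is (iv).

In (v), we may assume $b\in W$. Then either $b\le t$ or $H(b)>u+1$. In both cases (iii) gives $H'(t)\le1$ and $H'>H'(t)$ on $(t,r]$. ∎

**Lemma A.2 (Window selection).** *Let $\tau^*$ be the last maximizer of $X_y$ on $[0,\infty)$.*

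*(i) The function $\rho_y$ is a probability density on $(\sigma^*,\infty)$ for some $\sigma^*>\tau^*-n$.*

*(ii) Suppose $\tau^*\in y$. Call $\sigma>\sigma^*$ bad if the last maximizer in $W_\sigma$ is not in $y$. The bad set has $\rho_y$-mass at most $2/(n\epsilon)$.*

*(iii) Let $\bar\rho_y=e^\epsilon g_y\mathbf 1\{G_y<e^\epsilon\}$. Then $\int\bar\rho_y\le e^{2\epsilon}$, and $\rho_{x+t}\le\bar\rho_{x+b}$ for all $x$ and all $t,b\in[0,\infty]$.*

*Proof.* The function $G_y$ is finite, continuous and strictly decreasing to zero. Since $d_y=0$ on $[\tau^*-n,\tau^*]$, we have $G_y(\tau^*-n)>1$. Defining $\sigma^*$ by $G_y(\sigma^*)=1$ proves (i).

For (ii), a window with $\sigma^*<\sigma\le\tau^*$ contains $\tau^*$, so it is not bad. If $\sigma>\tau^*$ is bad, then the last maximizer in $W_\sigma$ is $\sigma$ itself. Thus $X<X(\sigma)$ on $(\sigma,\sigma+n]$, and $d_y(\sigma)=X(\tau^*)-X(\sigma)$.

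Let $\nu(h)$ count the bad $\sigma$ with $d_y(\sigma)=h$. These points are more than $n$ apart, and each has $d_y\le h$ on $[\sigma-n,\sigma]$. Apart from the first, these intervals are disjoint subsets of $(\sigma^*,\infty)$. Therefore

$$\nu(h)\le1+n^{-1}\big|\{\sigma>\sigma^*:d_y(\sigma)\le h\}\big|.$$

Since $X$ has slope $-1$ between its jumps, a change of variables shows that the bad mass is

$$\frac1n\int_0^\infty e^{-\epsilon h}\nu(h)\,dh\le\frac1{n\epsilon}\Big(1+\int_{\sigma^*}^\infty g_y\Big)=\frac2{n\epsilon}.$$

For (iii), the integral bound is immediate. The difference $X_{x+t}-X_{x+b}$ takes values in $\{0,1\}$ or in $\{-1,0\}$, so $|d_{x+t}-d_{x+b}|\le1$. Hence $g_{x+t}\le e^\epsilon g_{x+b}$ and $G_{x+b}\le e^\epsilon G_{x+t}$. ∎

**Lemma A.3 (Properties of $\varphi$).** *For $h\ge0$,*

$$\int_0^1\varphi(h-u)\,du-\varphi(h-1)\ge\tfrac16\big\{\Lambda(h)+\varphi(h-1)-\varphi(h-2)\big\}.\tag{4}$$

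*For $0\le u\le1$ and $u<h\le2$,*

$$\varphi(h-u)-\varphi(h-1)\ge(1-u)/6.\tag{5}$$

*Proof.* For $h\le1$, both claims follow from $\varphi\ge1/6$ on $(0,\infty)$.

Now let $h=1+v$ with $v>0$. Six times the left side of (4) is $5\{1-1/(2\log2)\}2^{-v}\ge1.39\cdot2^{-v}$. If $v>1$, the braces on the right equal $\frac56 2^{-v}$. If $v\le1$, they equal $2-v-\frac562^{-v}$. This is at most $1.3\cdot2^{-v}$, because $(2-v)2^v\le4/(e\log2)<2.13$.

Finally, for $0<v\le1$, the left side of (5) is $\frac562^{-v}(1-2^{u-1})\ge\frac5{24}(1-u)$. ∎

Let $\omega_t^+$ be (2) with its $j$th term multiplied by $e^{\epsilon_j}$. We use these weights only at anchors $t=T_u$, where the exponents in (2) are nonpositive. Moreover, $T_u\ge\tau$ and $X(T_u)\le X(\tau)$. Consequently,

$$\int_W\omega_{T_u}\le1,\qquad\int_W(\omega^+_{T_u}-\omega_{T_u})\le\eta,\qquad\omega_{T_u}\ge\omega_\tau\ \text{ on }(T_u,r].\tag{6}$$

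In particular, all local scores are nonnegative.

**Lemma A.4 (Total score).** *The local scores in a window sum to at most $1$. If $\tau$ is a data point, they sum to at least $1-\zeta$.*

*Proof.* Fix $j$. Let $\tilde r=r\wedge(\tau+n_j)$, and let $\tilde H$ be the depth for the window $[\tau,\tilde r]$. On this window, $H=\min\{\tilde H,H(\tilde r)\}$. The $j$th term of $\varphi(H)\omega_\tau$ is therefore $(\theta/n_j)\psi(\tilde H)$, where

$$\psi(h)=\varphi\big(\min\{h,H(\tilde r)\}\big)e^{-\epsilon_jh}.$$

By Lemma A.1(ii), the integral of this term exceeds its sum over the data points by an amount in $[0,\theta/(n_j\epsilon_j)]$. Sum over $j$ and use (6). ∎

The next lemma is the main step. Lemma A.1(iii)–(iv) shows that a point added to $x$ at $t\in W\setminus x$ receives the local score

$$q(x,t)=\mathbf 1_A(t)\Big\{1-\int_W\varphi\big(H(s)-H(t)\big)\,\omega_t(s)\,ds\Big\}+\varphi\big(H(t)-1\big)\,\omega_\tau^+(t).\tag{7}$$

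Here everything on the right is computed from $x$. We use (7) to define $q(x,t)\ge0$ for all $t\in W$.

**Lemma A.5 (Local comparison).** *Use tuning (A) or (B), and let $|W|\le n$. There is a function $\pi\ge0$ with the following two properties.*

*(i) For every $x$, we have $\int_W\pi(x,t)\,dt\le1+5\eta/3$.*

*(ii) Let $B$ be any random point with density at most $\alpha$ on $W$ and with $\mathbb P(B\in W)\le a$. Then $q(x,t)\le\mathbb E\,\pi(x+B,t)$ for all $x$ and all $t\in W$.*

*Proof.* **Step 1: the effect of an extra point.** Add $b\in W$ to $x$, and consider the two terms of (7).

For the first term, let $t\in A$ and $u=H(t)$. If $b\in(T_u,T_{u+1}]$, this term falls by at most one. Otherwise $t\in A'$ by Lemma A.1(v). In that case $H'(s)-H'(t)\le H(s)-H(t)$ for $s>t$. Also $\omega'_t\le\omega_t^+$, because $X\le X'\le X+1$. By (6), the term falls by at most $\eta$.

For the second term, we claim that its new value is at least $\varphi(H(t)-2)\,\omega_\tau^+(t)$. This is trivial unless $H(t)>2$. In that case $H'(t)\ge H(t)-1>1$, so $\tau\le\tau'<t$. If $H(b)>1$, then $M'=M$ and $X'\ge X$. If $H(b)\le1$, then $b<t$, so $X'=X+1$ on $[t,r]$, while $M'\le M+1$. In both cases, each term of $\omega^+$ at $t$ can only increase when we pass from $(X,\tau)$ to $(X',\tau')$. This proves the claim.

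Put $p(u)=\min\{1,(T_{u+1}-T_u)/n_0\}$. Since $n_0=a/\alpha$, we have $\mathbb P(B\in(T_u,T_{u+1}])\le a\,p(u)$. It follows that $q(x,t)\le\mathbb E\,q(x+B,t)+a\,e(x,t)$, where

$$e(x,t)=\mathbf 1_A(t)\{p(H(t))+\eta\}+\{\varphi(H(t)-1)-\varphi(H(t)-2)\}\,\omega_\tau^+(t)\ge0.$$

When $B\notin W$, we have $e(x+B,t)=e(x,t)$. Hence $\mathbb E\,e(x+B,t)\ge(1-a)\,e(x,t)$. So (ii) holds with

$$\pi=q+\kappa e,\qquad\kappa=\frac a{1-a}.$$

**Step 2: integrating $\pi$.** Define the saving $\Gamma$ and two losses by

$$\Gamma=\int_0^1\!\!\int_W\{\varphi(H(s)-u)-\varphi(H(s)-1)\}\,\omega_{T_u}(s)\,ds\,du,$$

$$L_1=\int_0^1p(u)\,du,\qquad L_2=\int_W\{\varphi(H-1)-\varphi(H-2)\}\,\omega_\tau.$$

Parametrize $A$ by $u$ as in Lemma A.1(i). The integrands are nonnegative, so we may extend the range of $u$ to $[0,1]$. Note also that $\varphi(H(s)-1)>0$ implies $s>T_1\ge T_u$. Using (6), we obtain

$$\int_Wq\le1-\int_0^1\!\!\int_W\varphi(H-u)\,\omega_{T_u}\,ds\,du+\int_W\varphi(H-1)\,\omega_\tau+\eta\le1+\eta-\Gamma.$$

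Similarly, $\int_We\le L_1+L_2+2\eta$. Since $\kappa\le1/6$, it suffices to prove

$$\kappa(L_1+L_2)\le\Gamma+\eta/3.\tag{8}$$

The braces in $\Gamma$ are nonnegative and vanish unless $s>T_u$. By (6) and (4),

$$\Gamma\ge\frac16\Big\{\int_W\Lambda(H)\,\omega_\tau+L_2\Big\}.$$

**Step 3: tuning (A).** Here $\kappa=1/6$, and $\omega_\tau=e^{-\epsilon H}/n$ on $(\tau,r]$. By Fubini's theorem, and because $\Lambda(H)$ vanishes when $H\ge2$,

$$L_1\le\frac1n\int_0^1(T_{u+1}-T_u)\,du=\frac1n\int_W\Lambda(H)\le\int_W\Lambda(H)\,\omega_\tau+2\epsilon.$$

Since $\epsilon\le\eta$, this gives (8).

**Step 4: tuning (B).** Here $n_0\ge16$, so every $\epsilon_j\le1/4$. Fix $u\in[0,1]$ and let $\lambda(u)=T_2-T_u\le n$. Choose the smallest $j$ with $n_j\ge\lambda(u)$. Then

$$\lambda(u)/n_j\ge\tfrac14\min\{1,\lambda(u)/n_0\}.$$

Since $X(T_2)\ge M-2$, we have $\omega_{T_u}\ge\theta e^{-1/2}/n_j$ on $(T_u,T_2]$. By (5),

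$$\Gamma\ge\frac{\theta e^{-1/2}}{24}\int_0^1(1-u)\min\{1,\lambda(u)/n_0\}\,du\ge\frac{\theta e^{-1/2}}{48}\int_0^1\min\{1,\lambda(u)/n_0\}\,du\ge\frac\theta{80}L_1.$$

The middle step is Chebyshev's inequality for two nonincreasing functions. We also have $L_2\le6\Gamma$ and $a=\theta/100\le1/200$. Hence

$$\kappa(L_1+L_2)\le\frac{0.8+0.03}{0.995}\,\Gamma\le\Gamma,$$

which gives (8). ∎

**Lemma A.6 (Maximum of a Poisson walk).** *Let $\Pi$ be a Poisson counting process of rate $\beta\in(0,1)$, and let $Z=\sup_{t\ge0}\{\Pi(t)-t\}$. Then $\mathbb P(Z=0)=1-\beta$ and, for $z\ge0$,*

$$\mathbb P(Z\ge z)\ge\beta^{2z+2},\qquad\mathbb P(z\le Z\le z+1)\ge(1-\beta)\beta^{2z+2}.$$

*Proof.* The Pollaczek–Khinchine formula (Asmussen, 2003, Chapter VIII) states that $Z$ has the law of $U_1+\dots+U_\xi$. Here the $U_k$ are i.i.d. uniform on $[0,1]$, and $\xi$ is independent of them with $\mathbb P(\xi=k)=(1-\beta)\beta^k$ for $k\ge0$.

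Let $k^*$ be the first $k\ge0$ with $U_1+\dots+U_k\ge z$. This sum is at most $z+1$, so Wald's identity gives $\mathbb Ek^*\le2z+2$. The two probabilities are at least $\mathbb P(\xi\ge k^*)=\mathbb E\beta^{k^*}$ and $\mathbb P(\xi=k^*)=(1-\beta)\mathbb E\beta^{k^*}$, respectively. Apply Jensen's inequality. ∎

### A.3 Proofs of Main Results

**Proof of Theorem 4.1.** Suppose $R_\alpha\ge1$. By Lemma A.2(i), each window charged by $\rho_y$ either contains $\tau^*$ or lies to its right. All positive scores are therefore at or after $\tau^*$, so the procedure retains SL. Lemmas A.2(ii) and A.4 give

$$\sum_{i=1}^mQ_i\ge\Big(1-\frac2{n\epsilon}\Big)(1-\zeta).\tag{9}$$

Null p-values in $[0,\alpha]$ are almost surely not tied with any other p-value. Hence the bFDR is at most $\sum_{i\in\mathcal N_0}\mathbb EQ_i$ divided by the right side of (9).

Let $f_i$ be the density of a null $S_i$ on $[0,m]$, so that $\sum_{i\in\mathcal N_0}f_i\le\alpha$ almost everywhere. Every window satisfies $\mathbb P(S_i\in W_\sigma)\le a$. Under (A) this is because $\alpha n=a$, and under (B) because $\gamma\le a$.

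Fix $i\in\mathcal N_0$ and condition on the configuration $x$ formed by the other p-values, so that $y=x+S_i$. Write $q_\sigma$ and $\pi_\sigma$ for the functions of Lemma A.5 in $W_\sigma$, extended by zero outside it. Apply that lemma with $B=S_i$, and then Lemma A.2(iii):

$$\begin{aligned}\mathbb E[Q_i\mid x]&=\iint f_i(t)\,\rho_{x+t}(\sigma)\,q_\sigma(x,t)\,d\sigma\,dt\\&\le\iint f_i(t)\,\mathbb E\big[\rho_{x+t}(\sigma)\,\pi_\sigma(y,t)\mid x\big]\,d\sigma\,dt\\&\le\iint f_i(t)\,\mathbb E\big[\bar\rho_y(\sigma)\,\pi_\sigma(y,t)\mid x\big]\,d\sigma\,dt.\end{aligned}$$

The function $\bar\rho_y\pi_\sigma(y,\cdot)$ does not depend on $i$. Taking expectations and summing over the nulls gives

$$\sum_{i\in\mathcal N_0}\mathbb EQ_i\le\alpha\,\mathbb E\iint\bar\rho_y(\sigma)\,\pi_\sigma(y,t)\,dt\,d\sigma\le\alpha e^{2\epsilon}(1+5\eta/3).$$

This proves (3).

Under (A), $\eta=e^{3\sqrt\alpha}-1$ and $\zeta=1/(n\epsilon)=\frac73\sqrt\alpha$. The factor in (3) is then a power series in $\sqrt\alpha$ with nonnegative coefficients, beginning $1+18\sqrt\alpha$. Its value at $\sqrt\alpha=0.1$ is below $7.1$, so convexity gives the bound $1+61\sqrt\alpha$.

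Under (B), $\epsilon=\theta\epsilon_0=100\sqrt{\alpha a}\le1/8$ and $a\le2\gamma$. Also $\eta\le2.3\epsilon$, $\zeta\le2\epsilon$ and $1/(n\epsilon)=\epsilon$. The factor is at most $e^{2\epsilon}(1+4\epsilon)/(1-2\epsilon)^2$. By convexity on $[0,1/8]$, this is at most $1+20\epsilon\le1+3000\sqrt{\alpha\gamma}$. ∎

**Proof of Proposition 3.1.** The null densities of the $S_i$ sum to $\alpha$ on $[0,\ell+J]$. On $(\ell+J,m]$ they sum to $\alpha\{m-N(J+1)\}/(m-\ell-J)$. This is at most $\alpha$, because $N\ge2$ and $J\ge\ell$. On $(\alpha,1]$, each $P_i$ has density at most one. The p-values are thus density-compound. Also $\mathbb P(P_i\le\alpha)\le\alpha\ell\le\gamma$.

Now choose the nulls in groups 1 and 2 uniformly at random. The law of the p-values does not depend on this choice, and each index is null with probability at least $1/N$. The average bFDR is therefore at least $\mathbb P(R\ge1)/N\ge\mathbb P(R_\alpha\ge1)/N$. ∎

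**Proof of Theorem 3.2.** Consider the limiting configuration formed by group 1 and an independent Poisson process of rate $\beta$ on $(\ell,\infty)$. Let $p_*$ be the probability that $X\ge0$ at some point of this configuration.

As $J\to\infty$, group 2 converges in total variation to this Poisson process on each bounded interval. Adding group 3 can only raise the walk. By Proposition 3.1, the worst-case bFDR is therefore at least $p_*/N-o(1)$ as $m\to\infty$, uniformly over procedures.

Write $Z=\sup_{t\ge\ell}\{X(t)-X(\ell)\}$. This variable is independent of group 1 and has the law in Lemma A.6.

*Part (ii).* Take $\ell=1/\alpha$. Group 1 then consists of $N$ uniform points on $[0,\ell]$, and $X(\ell)=-(1-\beta)/\alpha$. By the identity of Simes (1986), these points give a crossing with probability $N/\ell=\beta$. Independently, a later crossing occurs when $Z\ge(1-\beta)/\alpha$. Lemma A.6 gives

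$$p_*\ge\beta+(1-\beta)\beta^{2+2(1-\beta)/\alpha}.$$

Dividing by $N=\beta/\alpha$ proves (ii).

*Part (i).* Let $B$ be one member of group 1, and let $x$ be the rest of the limiting configuration. Use the window $W=[0,\infty)$. Since $X\to-\infty$ almost surely, parts (i), (iii) and (iv) of Lemma A.1 apply with $H(r)=\infty$. In particular,

$$|A_x|=1,\qquad|A_x\cap[0,\ell]|=1\wedge H_x(\ell).$$

A crossing occurs exactly when the last maximizer is a point of the configuration. Sum over the possible points, using symmetry for group 1 and the Mecke formula (Last and Penrose, 2017, Theorem 4.1) for the Poisson points. This gives

$$p_*=N\alpha\,\mathbb E\big|A_x\cap[0,\ell]\big|+\beta\,\mathbb E\big|A_{x+B}\cap(\ell,\infty)\big|=\beta(1+\Delta),$$

where

$$\Delta=\mathbb E\big[\{1\wedge H_x(\ell)\}-\{1\wedge H_{x+B}(\ell)\}\big].$$

Thus $p_*/N=\alpha(1+\Delta)$. The integrand in $\Delta$ is nonnegative by Lemma A.1(iii). It remains to show that $\Delta$ is at least an absolute constant times $\sqrt{\alpha\gamma}$.

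*Case 1: $\gamma<200\alpha$.* Take $\ell=1$ and $N=\lfloor1/(2\alpha)\rfloor\ge2$. With probability at least $(1-\beta)^2\ge1/4$, the configuration $x$ has no point in $[0,1]$ and $Z=0$. On this event, $H_x(1)=1$ and $H_{x+b}(1)=1-b$ for $b\in[0,1]$. Hence

$$\Delta\ge\frac\alpha8\ge\frac{\sqrt{\alpha\gamma}}{8\sqrt{200}}.$$

*Case 2: $\gamma\ge200\alpha$.* Take $\ell=\gamma/(2\alpha)\ge100$ and $N=\lfloor(1-5/\sqrt\ell)/\alpha\rfloor$. Put $\delta=1-\beta$. Since $\alpha\ell\le1/2$,

$$5\sqrt\ell\le\delta\ell\le(\delta+\alpha)\ell\le5\sqrt\ell+1.$$

On $[0,\ell]$, the process $Y(t)=X_x(t)+(\delta+\alpha)t$ is a centered binomial counting process. The ratio $Y(t)/(1-\alpha t)$ is a martingale, and its variance at $\ell$ is at most $2\ell$. By Kolmogorov's inequality, the event

$$E=\Big\{\sup_{[0,\ell]}|Y|\le2\sqrt\ell\Big\}$$

has probability at least $1/2$.

Let $D=\max_{[0,\ell]}X_x-X_x(\ell)$. On $E$, we have $X_x\le-1$ on $[\ell/2,\ell]$, and $3\sqrt\ell\le D\le9\sqrt\ell+1$. Suppose also that $B\in[\ell/2,\ell]$, which has probability $\alpha\ell/2$. Then adding $B$ does not change the maximum on $[0,\ell]$, so

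$$H_x(\ell)=(D-Z)_+,\qquad H_{x+B}(\ell)=(D-1-Z)_+.$$

The integrand in $\Delta$ then equals $\Lambda(D-Z)$, which is at least $1/2$ when $Z\in[D-3/2,D-1/2]$. By Lemma A.6, this has conditional probability at least $\delta\beta^{2D}$. Since $\delta\le0.51$ and $\delta D\le46$, we have $\beta^{2D}\ge e^{-4\delta D}\ge c_1$ for an absolute constant $c_1>0$. Altogether,

$$\Delta\ge\frac12\cdot\frac{\alpha\ell}2\cdot\frac12\cdot\delta c_1\ge\frac{5c_1}8\,\alpha\sqrt\ell=\frac{5c_1}{8\sqrt2}\sqrt{\alpha\gamma}.$$

Halving the constant absorbs the $o(1)$ term for large $m$. ∎

**Proof of Theorem 2.2.** The lower bound is Theorem 3.2(i). For the upper bound, we distinguish four cases.

- If $\gamma\le1/200$ and $\gamma\ge16\alpha$, apply Theorem 4.1 with tuning (B).
- If $\gamma\le1/200$ and $\gamma<16\alpha$, use SL itself. By (1), its excess is at most $\alpha\gamma/(1-\gamma)\le5\alpha\sqrt{\alpha\gamma}$.
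- If $\gamma>1/200$ and $\alpha\le1/100$, apply Theorem 4.1 with tuning (A), and use $\sqrt\alpha\le\sqrt{200\,\alpha\gamma}$.
- If $\gamma>1/200$ and $\alpha>1/100$, then $\alpha\sqrt{\alpha\gamma}$ is bounded below by an absolute constant, and $\mathrm{bFDR}\le1$ suffices. ∎

**Proof of Theorem 2.3.** The upper bound is Theorem 4.1 with tuning (A). For the lower bound, apply Theorem 3.2(ii) with $N=\lfloor(1-\sqrt\alpha/2)/\alpha\rfloor$. As $\alpha\to0$, we have $1-\beta\sim\sqrt\alpha/2$ and $\beta^{1+2(1-\beta)/\alpha}\to e^{-1/2}$. ∎
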